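# On the Superlinear Convergence of MINRES under Random Rounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Matching upper and lower bounds are proved for MINRES when the underlying Lanczos process commits independent Gaussian errors of size $u$. It is assumed that the dimension, the number of steps, the condition number, and the reciprocals of the eigenvalue gaps and of the eigencomponents of the right-hand side are at most $M$, where $M$ is at most a small fixed power of $1/u$. Then, with high probability and down to the level $u$, the residual norm is the worst-case one for the spectrum with each eigenvalue widened to an interval of radius $u$, up to powers of $M$ in the norm and in the radius. The lower bound proves, in this model, a prediction that Greenbaum and Strakoš made from experiments in 1992. For separated spectra with a limiting distribution on the scale $\log(1/u)$, the limiting convergence curve is obtained from a penalized equilibrium problem. In that setting this gives a necessary and sufficient condition for superlinear convergence to survive the errors.

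## 1 Introduction

MINRES, due to Paige and Saunders [12], solves a nonsingular linear system

$$Ax=b, \tag{1.1}$$

with $A$ real, symmetric, $n\times n$ and possibly indefinite, by means of the three-term Lanczos recurrence. Its convergence often accelerates. Simoncini and Szyld [15] explained this in exact arithmetic: once a harmonic Ritz value has found an eigenvalue, the iteration continues as if that eigenvalue were absent. Their argument treats the eigenvalues closest to the origin and those farthest from it alike.

With rounding errors, an eigenvalue that has been found may have to be found again. The question addressed here is how much of the acceleration remains. Greenbaum [5] showed that a perturbed Lanczos process is an exact one for a larger matrix whose eigenvalues lie in tiny intervals around those of $A$. Convergence is therefore no slower than the worst case on these intervals. Greenbaum and Strakoš [6] observed that computations actually behave as if the intervals were filled with eigenvalues, so that convergence is no faster either. To our knowledge this second statement has not been proved. It cannot hold for every pattern of errors, since on special inputs the floating point process is exact [16].

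We prove it for Gaussian errors, assuming that the eigenvalues are separated and that $b$ has no negligible eigencomponent (Theorem 1). The result is not asymptotic. It allows the dimension, the condition number and the number of steps to be small powers of $1/u$. In this model, typical errors are thus essentially as harmful as the worst ones, and the delay they cause is determined by the spectrum and the precision. The absolute constants are not optimized, and no numerical claim is made for a particular floating point format.

Section 2 describes the model. Section 3 recalls earlier bounds and proves the version of the upper bound that we need. The lower bound is proved in Section 4. In Section 5 we derive the limiting convergence curve and give two examples. In the first, acceleration due to the closest eigenvalues survives unchanged. In the second, acceleration due to the farthest ones is lost, and $e^{c\sqrt n}$ steps do not suffice to obtain half of the working digits.

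Throughout, $\|A\|\le1$, $\|b\|=1$, the initial guess is zero, and norms are Euclidean.

## 2 Review and preliminaries

Let $v_0=b$, $v_{-1}=0$, $\beta_0=0$. We consider the Lanczos process with an error in each of its three operations:

$$
\begin{aligned}
\alpha_k&=v_k^T(Av_k-\beta_kv_{k-1})+u\chi_k,\\
w_k&=Av_k-\alpha_kv_k-\beta_kv_{k-1}+uf_k,\\
\beta_{k+1}&=e^{u\psi_k}\|w_k\|,\qquad v_{k+1}=w_k/\beta_{k+1}.
\end{aligned}\tag{2.1}
$$

Fix an integer $M\ge2$ such that

$$n\le M,\qquad \|A^{-1}\|\le M,\qquad u\le M^{-C_0}, \tag{2.2}$$

where $C_0$ is a sufficiently large absolute constant. Let the vector $\zeta$ collect the errors $\chi_k,\psi_k\in\mathbb R$ and $f_k\in\mathbb R^n$ for $0\le k\le M$.

We call the errors *admissible* if $\|\zeta\|\le M^3$ and no $w_k$ vanishes. Floating point arithmetic produces errors of the form (2.1) with polynomially bounded $\zeta$; see [9]. We call the errors *Gaussian* if the entries of $\zeta$ are independent standard normal variables. By Markov's inequality, Gaussian errors are admissible with probability at least $1-1/(2M)$.

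The letters $C$ and $c$ denote positive absolute constants whose values may change. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le M^CY$. The constant $C_0$ is chosen after all others, so any fixed positive power of $u$ is negligible against the powers of $M$ that occur.

For admissible errors, (2.1) gives $\|v_k\|=1+O^*(u)$ and $\beta_{k+1}\le(1+O^*(u))(1+\beta_k)$. Hence $|\alpha_k|,\beta_k\lesssim1$, and

$$\beta_{k+1}v_{k+1}+\beta_kv_{k-1}=(A-\alpha_k)v_k+O^*(u),\qquad \beta_{k+1}v_k^Tv_{k+1}=O^*(u). \tag{2.3}$$

Let $T_m$ be the $m\times m$ tridiagonal matrix of the computed coefficients, and let $\underline T_m$ consist of the first $m$ columns of $T_{m+1}$. Indices start at zero. The MINRES quantities are

$$\rho_m=\min_y\|e_0-\underline T_my\|,\qquad x_m=[v_0,\dots,v_{m-1}]\,y,\qquad r_m=b-Ax_m,$$

with $y$ the minimizer. These last operations are taken to be exact. For the effect of their errors on the attainable accuracy, see [17]. The number $\rho_m$ is the residual norm that the algorithm reports.

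For a sequence $p$ and $\mu\in\mathbb C$, put

$$(D_\mu p)_k=\beta_{k+1}p_{k+1}+\beta_kp_{k-1}-(\mu-\alpha_k)p_k .$$

The Lanczos polynomials are defined by $P_0=1$ and $D_\mu P(\mu)=0$. The zeros of $P_m$ are the eigenvalues of $T_m$. Since $(P_k(0))_{k\le m}$ spans the kernel of $\underline T_m^T$,

$$\rho_m^{-2}=\sum_{k=0}^mP_k(0)^2. \tag{2.4}$$

Finally, let $(\lambda_j,z_j)$ be the orthonormal eigenpairs of $A$, with the eigenvalues in increasing order. Let $\Lambda$ be the spectrum, and set

$$\Lambda_\delta=\bigcup_j[\lambda_j-\delta,\lambda_j+\delta],\qquad E_m(K)=\min_{\deg q\le m,\ q(0)=1}\ \max_{x\in K}|q(x)| .$$

## 3 Known bounds for the residual norm

In exact arithmetic, if $|z_j^Tb|\ge1/M$ for all $j$, then

$$M^{-1}E_m(\Lambda)\le\|r_m\|\le E_m(\Lambda). \tag{3.1}$$

Beckermann and Kuijlaars [1] described the superlinear decay of $E_m(\Lambda)$ by means of the constrained equilibrium problem of [13], [3].

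For finite precision Conjugate Gradients, Notay [8] analyzed the different roles of small and large isolated eigenvalues. Gergelits and Strakoš [4] explained why bounds that annihilate large outliers fail. Musco, Musco and Sidford [7] constructed spectra for which $E_m(\Lambda_\delta)$ decays far more slowly than $E_m(\Lambda)$. Their result limits what Greenbaum's theorem can guarantee, but it does not bound the computed residuals from below.

The radius proved in [5] is a fractional power of $u$, whereas we need one proportional to $u$. We include a proof of this version. It uses Paige's commutator relation [9] and the matrix $S$ of his augmented analysis [10], [11].

**Proposition 1.** *Assume (2.2) and admissible errors. There is $\delta=M^Cu$ such that, for $m\le M$:*

*(i) $\rho_m\le E_m(\Lambda_\delta)$;*

*(ii) an interval disjoint from $\Lambda_\delta$ contains at most one zero of $P_m$;*

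*(iii) $\rho_m+u\lesssim\|r_m\|+u\lesssim\rho_m+u$.*

*Proof.* Let $V$ have the columns $v_k/\|v_k\|$, $0\le k\le m$. Let $T=T_{m+1}$, and let $\Pi$ consist of the first $m$ columns of the identity. By (2.3), $AV\Pi=VT\Pi+O^*(u)$.

Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. The matrix $N=TU-UT$ is upper triangular, and its diagonal is $O^*(u)$ by (2.3). Moreover, $N-N^T=TV^TV-V^TVT$. The symmetry of $\Pi^TV^TAV\Pi$ therefore gives $N\Pi=O^*(u)$.

Put $Y=(I+U)^{-1}$, $S=I-Y$ and $W=VY$. Then

$$W^TW=I-S^TS,\qquad S^{m+1}=0,\qquad TS-ST=YNY .$$

In particular $\|S\|\le1$ and $\|Y\|\le2$. Upper triangular matrices preserve the range of $\Pi$. Hence $(TS-ST)\Pi$ and $(AW-WT)\Pi$ are $O^*(u)$, and so is $(AWS^l-WS^lT)\Pi$ for $l\le m$.

Stack the blocks $W,WS,\dots,WS^m$ into a matrix $Q$. Telescoping gives $Q^TQ=I$, and we have shown that

$$F:=QT\Pi-(I\otimes A)Q\Pi=O^*(u).$$

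With $Q_0=Q\Pi$, the matrix $Q_0^TF$ is symmetric. Thus

$$\widehat A=I\otimes A+FQ_0^T+Q_0F^T(I-Q_0Q_0^T)$$

is symmetric, has its spectrum in $\Lambda_\delta$, and satisfies $\widehat AQ_0=Q\underline T_m$. This is an exact Lanczos relation, which proves (i). It also shows that $P_m$ is an orthogonal polynomial for a measure on $\Lambda_\delta$, which proves (ii).

The same relation gives $\sigma_{\min}(\underline T_m)\ge1/(2M)$. Therefore $r_m=\rho_mVs+O^*(u)$, where $s$ is a unit vector in the kernel of $\underline T_m^T$. It remains to prove $\|Vs\|\gtrsim1$.

The commutator estimate gives $\underline T_m^TS^Ts=O^*(u)$, so $S^Ts=\tau s+O^*(u)$ with $|\tau|\le1$. Nilpotency gives $|\tau|^{m+1}\lesssim u$, whence $1-|\tau|\ge1/(2m+2)$. Since $I+U^T=(I-S^T)^{-1}$,

$$\|Vs\|^2=2s^T(I+U^T)s-1=\frac{1+\tau}{1-\tau}+O^*(u)\gtrsim1.\qquad\square$$

## 4 A new lower bound

We now assume in addition that the eigenvalues are simple and that, for all $j$,

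$$\lambda_{j+1}-\lambda_j\ge1/M,\qquad |z_j^Tb|\ge1/M. \tag{4.1}$$

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. Assume (2.2), (4.1) and Gaussian errors. Then, with probability at least $1-1/M$, for all $m\le M$,*

$$M^{-C}E_m\big(\Lambda_{M^{-C}u}\big)\ \le\ \rho_m\ \le\ E_m\big(\Lambda_{M^{C}u}\big),$$

*and $\|r_m\|+u$ is within a factor $M^C$ of $\rho_m+u$.*

The main difficulty is feedback. The coefficients $\alpha_k,\beta_k$ depend on all earlier errors, and they could conceivably adjust so as to cancel their effect. We deal with this by conditioning on the coefficients and moving one eigencomponent of the Lanczos vectors. Three deterministic lemmas prepare this step.

Fix an eigenpair $(\lambda,z)$ and put

$$\xi_k=z^Tv_k,\qquad v_k'=v_k-\xi_kz,\qquad \nu_k=\beta_k|\xi_{k-1}\xi_k|+\beta_k^2(\xi_{k-1}^2+\xi_k^2).$$

Thus $\nu_k$ measures the presence of $z$ in two consecutive Lanczos vectors. By (2.3),

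$$(D_\lambda\xi)_k=O^*(u),\qquad (D_\lambda v')_k=(A-\lambda)v_k'+O^*(u). \tag{4.2}$$

Let $R$ be the inverse of $\lambda-A$ on $z^\perp$, so that $\|R\|\le M$, and define

$$a_k=v_k'^TRv_k',\qquad h_k=\tfrac12+\beta_kv_{k-1}'^TRv_k' .$$

All lemmas assume (2.2) and (4.1), and all indices are at most $M$. In Lemmas 1–3 the errors are arbitrary admissible ones. The first lemma is a perturbed form of a classical identity for the Green function of a Jacobi matrix; cf. [18].

**Lemma 1.** *For $k\ge1$, $\ 4(h_k^2-\beta_k^2a_{k-1}a_k)=1+O^*(u+\nu_k)$.*

*Proof.* For $|\mu-\lambda|=1/(2M)$, define $\hat a_k,\hat h_k$ like $a_k,h_k$, but with the full vectors $v_k$ and with $(\mu-A)^{-1}$ in place of $R$. Multiply the recurrence (2.3) by $v_k^T(\mu-A)^{-1}$, and also by $(\beta_{k+1}v_{k+1}-\beta_kv_{k-1})^T(\mu-A)^{-1}$. This gives

$$
\begin{aligned}
\hat h_{k+1}+\hat h_k&=(\mu-\alpha_k)\hat a_k+O^*(u),\\
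\beta_{k+1}^2\hat a_{k+1}-\beta_k^2\hat a_{k-1}&=(\mu-\alpha_k)(\hat h_{k+1}-\hat h_k)+O^*(u).
\end{aligned}
$$

Multiply the first equation by $\hat h_{k+1}-\hat h_k$ and the second by $\hat a_k$, and subtract. We find that $\hat h_k^2-\beta_k^2\hat a_{k-1}\hat a_k$ changes by $O^*(u)$ in each step. Its initial value is $1/4$.

Replacing $v$ by $v'$ changes this expression by $O^*(\nu_k)$ on the circle, and makes it analytic in $\mu$ inside the circle. The maximum principle gives the claim at $\mu=\lambda$. $\square$

The next lemma says that an eigencomponent cannot rise appreciably and fall again while staying small.

**Lemma 2.** *There is $\gamma=M^{-C}<1/M$ such that, if $1\le i<k$ and $|\xi_l|\le\gamma$ for $i\le l<k$, then*

$$\max_{i\le l<k}\xi_l^2\lesssim\nu_i+\nu_k+u^2 .$$

*Proof.* The implied constants below do not depend on $\gamma$, and $u\le\gamma^2$. We may assume $\nu_i+\nu_k<\gamma^2$, since otherwise there is nothing to prove. Then $\nu_l\lesssim\gamma^2$ for $i\le l\le k$, and

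$$\|v_l'\|^2=1+O^*(\gamma^2)\quad(i\le l<k),\qquad \beta_lv_{l-1}'^Tv_l'=O^*(\gamma^2)\quad(i\le l\le k). \tag{4.3}$$

Put $X=\max_{i\le l<k}|\xi_l|+\sqrt{\nu_i}+\sqrt{\nu_k}$ and $\vartheta=\gamma^2X+u$. Write $\approx$ for equality up to $O^*(\vartheta)$.

Call a sequence $p_{i-1},\dots,p_k$ *tame* if $p_l=O^*(X)$ and $(D_\lambda p)_l\approx0$ for $i\le l<k$, and if $\beta_ip_{i-1}$ and $\beta_kp_k$ are $O^*(X)$. The sequence $\xi$ is tame. Define

$$y_l(p)=\beta_lR(p_lv_{l-1}'-p_{l-1}v_l'),\qquad i\le l\le k .$$

For tame $p$ we have $y_l(p)=O^*(X)$ and, by (4.2),

$$y_{l+1}(p)-y_l(p)=R\big((D_\lambda p)_lv_l'-p_l(D_\lambda v')_l\big)\approx p_lv_l' . \tag{4.4}$$

For every $p$ we also have

$$\begin{bmatrix}2v_{l-1}'^Ty_l(p)-p_{l-1}\\ 2v_l'^Ty_l(p)+p_l\end{bmatrix}=K_l\begin{bmatrix}p_{l-1}\\p_l\end{bmatrix},\qquad K_l=2\begin{bmatrix}-h_l&\beta_la_{l-1}\\-\beta_la_l&h_l\end{bmatrix}. \tag{4.5}$$

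By Lemma 1, $K_l^2=(1+O^*(\gamma^2))I$.

Write $y_l=y_l(\xi)$, and define a second sequence by

$$\eta_l=2v_l'^Ty_l+\xi_l\quad(i\le l\le k),\qquad \eta_{i-1}=2v_{i-1}'^Ty_i-\xi_{i-1}.$$

By (4.3) and (4.4), $\eta_l\approx2v_l'^Ty_{l+1}-\xi_l$ for $i\le l<k$. Consequently

$$(\eta_{l-1},\eta_l)^T\approx K_l(\xi_{l-1},\xi_l)^T,\qquad i\le l\le k. \tag{4.6}$$

Using (4.3) and (4.4) again, we obtain

$$(D_\lambda\eta)_l\approx(y_l+y_{l+1})^T(D_\lambda v')_l+\beta_{l+1}\xi_{l+1}-\beta_l\xi_{l-1}.$$

By (4.2), (4.3) and the definition of $y_l$, the first term on the right is $\approx\beta_l\xi_{l-1}-\beta_{l+1}\xi_{l+1}$. Hence $\eta$ is tame.

Applying $K_l$ to (4.6) gives $2v_l'^Ty_l(\eta)+\eta_l\approx\xi_l$ for $i\le l<k$. Now let $H_l=y_l(\xi)^Ty_l(\eta)$. By (4.4), up to $O^*(\vartheta X+\vartheta^2)$,

$$H_{l+1}-H_l=\xi_l\frac{\xi_l-\eta_l}2+\eta_l\frac{\eta_l-\xi_l}2+\xi_l\eta_l=\frac{\xi_l^2+\eta_l^2}2 .$$

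At $l=i$ and $l=k$, (4.6) gives $|H_l|\lesssim\nu_l+\vartheta X$. Summing over $l$ yields

$$X^2\lesssim\nu_i+\nu_k+\gamma^2X^2+uX+u^2 .$$

For $\gamma$ a sufficiently high power of $1/M$, the term $\gamma^2X^2$ is absorbed on the left, and the claim follows. $\square$

We next compare $\xi$ with an exact solution of the recurrence. This is variation of constants, arranged so that no lower bound on $\beta_k$ is needed. For a sequence $p$, let

$$\omega_k=\beta_k(p_k\xi_{k-1}-p_{k-1}\xi_k),\qquad c_k=p_l/\xi_l,$$

where $l\in\{k-1,k\}$ maximizes $|\xi_l|$.

**Lemma 3.** *Let $\mu\in\mathbb C$, $|\mu-\lambda|\le\delta$, $(D_\mu p)_k=0$ and $\nu_k\ge u^{3/2}$. Then*

$$|p_k|\le|c_k\xi_k|+2|\omega_k|\Big(\frac1{\sqrt{\nu_k}}+\frac{|\xi_k|}{\nu_k}\Big),\qquad|\omega_{k+1}-\omega_k|\lesssim u|p_k| . \tag{4.7}$$

*If also $\nu_{k+1}\ge u^{3/2}$, then*

$$|c_{k+1}-c_k|\lesssim\frac{|\omega_k|}{\nu_k}+\frac{|\omega_{k+1}|}{\nu_{k+1}}+u^{1/4}|c_k| . \tag{4.8}$$

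*Proof.* Put $d=\beta_k\max(|\xi_{k-1}|,|\xi_k|)$. Then $|p_k|\le|c_k\xi_k|+|\omega_k|/d$ and $\nu_k\le d|\xi_k|+2d^2$. These give the first inequality. The second follows from $\omega_{k+1}-\omega_k=-p_k(D_\mu\xi)_k$ and $(D_\mu\xi)_k=O^*(u)$.

For (4.8), put $s=\beta_k\xi_{k-1}$ and $s'=\beta_{k+1}\xi_{k+1}$. Let $B=M^C$ bound $|\mu-\alpha_k|$, $\beta_k$ and $\beta_{k+1}$.

Suppose first that $\max(|s|,|s'|)\le4B|\xi_k|$. If $c_k\ne p_k/\xi_k$, then $\nu_k\le|s\xi_k|+2s^2\lesssim|s\xi_k|$, and so

$$|c_k-p_k/\xi_k|=|\omega_k|/|s\xi_k|\lesssim|\omega_k|/\nu_k .$$

In the same way, $|c_{k+1}-p_k/\xi_k|\lesssim|\omega_{k+1}|/\nu_{k+1}$.

In the opposite case, the bounds on $\nu_k,\nu_{k+1}$ give $\max(|s|,|s'|)\gtrsim u^{3/4}$. Since $|s+s'|\le B|\xi_k|+O^*(u)$, the numbers $|s|$ and $|s'|$ are within a factor two of each other, and both exceed $2B|\xi_k|$. Thus $c_k=p_{k-1}/\xi_{k-1}$, $c_{k+1}=p_{k+1}/\xi_{k+1}$ and $|ss'|\gtrsim\nu_k$. Now (4.8) follows from the identity

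$$ss'(c_{k+1}-c_k)=(\mu-\alpha_k)\omega_k-c_ks\,(D_\mu\xi)_k.\qquad\square$$

Randomness enters only in the following lemma.

**Lemma 4.** *There is $\iota=M^{-C}u$ such that, with probability at least $1-1/M$, Gaussian errors are admissible and $\nu_k\ge\iota$ for every eigenpair and all $1\le k\le M$.*

*Proof.* Let $u^{3/2}\le\iota\le u$. The implied constants will not depend on $\iota$. Fix an eigenpair and indices $0\le l<k\le M$. Let $\mathcal B$ be the event that the errors are admissible, that $k$ is the first positive index with $\nu_k<\iota$, and that $l$ is the last index before $k$ with $|\xi_l|>\gamma$. Such a last index always exists, because $|\xi_0|>\gamma$. There are at most $M^3$ events of this kind, so it suffices to prove

$$\Pr(\mathcal B)\lesssim\sqrt{\iota/u}. \tag{4.9}$$

*Conditioning.* Condition on $\alpha_0,\dots,\alpha_{k-1}$, on $\beta_1,\dots,\beta_{k-1}$, on $\psi_{k-1}$, and on all errors of later steps. The remaining variables are $v_1,\dots,v_{k-1},w_{k-1}$. They determine the remaining errors through

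$$
\begin{gathered}
u\chi_i=\alpha_i-v_i^T(Av_i-\beta_iv_{i-1}),\qquad u\psi_{i-1}=-\log\|v_i\|,\\
uf_i=w_i-(A-\alpha_i)v_i+\beta_iv_{i-1},
\end{gathered}\tag{4.10}
$$

where $w_i=\beta_{i+1}v_{i+1}$ for $i<k-1$. This change of variables is block triangular. Its Jacobian is a constant times $\prod_{0<i<k}\beta_i^{n-1}$, which is fixed by the conditioning. The conditional density of $(v_1,\dots,v_{k-1},w_{k-1})$ is therefore proportional to $e^{-\|\zeta\|^2/2}$.

Define $p_i=0$ for $i\le l$, $\beta_{l+1}p_{l+1}=1$, and $(D_\lambda p)_i=0$ for $l<i<k$. The numbers $p_0,\dots,p_{k-1}$ and the product $\beta_kp_k$ depend only on the conditioned coefficients. We consider the parallel lines

$$v_i\mapsto v_i+\varepsilon p_iz\quad(i<k),\qquad w_{k-1}\mapsto w_{k-1}+\varepsilon(\beta_kp_k)z,\qquad\varepsilon\in\mathbb R . \tag{4.11}$$

*The density varies slowly near $\mathcal B$.* Take a point of $\mathcal B$. For $l<i<k$ put $N_i=\min_{l<r\le i}\nu_r\ge\iota$. Since $\nu_k<\iota$, Lemma 2 gives $|\xi_i|\lesssim\sqrt{N_i}$.

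We have $\omega_{l+1}=\xi_l$, and $c_{l+1}=0$ if $l+1<k$. As long as the $|\omega_r|$ stay below $3$, summing (4.8) and then using (4.7) gives

$$|c_i|\lesssim N_i^{-1},\qquad|p_i|\lesssim N_i^{-1/2},\qquad|\omega_{i+1}-\omega_i|\lesssim u^{1/4}.$$

By induction these bounds hold for all $l<i<k$, and $\gamma/2\le|\omega_i|\le3$ for $l<i\le k$. Consequently, for $i<k$,

$$|\xi_ip_i|+\beta_i|\xi_ip_{i-1}|+\beta_i|\xi_{i-1}p_i|\lesssim1,\qquad p_i^2\lesssim1/\iota .$$

Here the third product is at most the second plus $|\omega_i|$.

Under (4.11), the only vector error that changes is $f_l$, by $\varepsilon z/u$. By (4.10) and the last bounds, $\zeta$ changes by $O^*\big((|\varepsilon|+\varepsilon^2/\iota)/u\big)$. As $\|\zeta\|\le M^3$, the density decreases by at most a factor $e$ for

$$|\varepsilon|\le\varepsilon_0:=M^{-C}\sqrt{\iota u}.$$

*The set $\mathcal B$ is short on each line.* Along (4.11), $\xi_{k-1}$ and $z^Tw_{k-1}$ are affine functions $F_1,F_2$ of $\varepsilon$. Their Wronskian $F_1F_2'-F_2F_1'=\omega_k$ is constant, and has modulus at least $\gamma/2$ if the line meets $\mathcal B$. At every point, one of $|F_1F_2'|$ and $|F_2F_1'|$ is then at least $\gamma/4$.

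On $\mathcal B$ we have $|F_1F_2|<\iota$. Hence $|F_2/F_2'|\le4\iota/\gamma$ or $|F_1/F_1'|\le4\iota/\gamma$ there. So $\mathcal B$ meets the line in a set of length at most $16\iota/\gamma$.

Together, these two facts show that $\mathcal B$ carries at most a fraction $8e\iota/(\gamma\varepsilon_0)$ of the mass of each line. Fubini's theorem gives (4.9). $\square$

From now on $\iota$ is fixed, so that $\nu_k\gtrsim u$ on the event of Lemma 4.

**Lemma 5.** *On the event of Lemma 4, if $P_k$ has $N$ zeros in $[\lambda-\delta,\lambda+\delta]$, then*

$$|P_k(\mu)|\le M^{C(N+1)}\qquad\text{for all }\mu\in\mathbb C\text{ with }|\mu-\lambda|\le\delta .$$

*Proof.* Let $k\ge1$, and apply Lemma 3 to $p_i=P_i(\mu)$. Put

$$\widehat\omega_i=|\omega_i|/u,\qquad\tau_i=u/\nu_i+u/\nu_{i+1}\lesssim1 .$$

Initially $\widehat\omega_1\lesssim1$. Also $|c_1|\lesssim1$: either $c_1=1/\xi_0$, or $\beta_1|\xi_1|\gtrsim\nu_1$ and $c_1-1/\xi_0=\omega_1/(\beta_1\xi_0\xi_1)$. Lemma 3 gives $|p_k|\lesssim|c_k|+\widehat\omega_k$ and, entrywise for $1\le i<k$,

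$$\begin{bmatrix}|c_{i+1}|\\ \widehat\omega_{i+1}\end{bmatrix}\le\left(I+M^C\begin{bmatrix}u^{1/4}+|\xi_i|\tau_i&\tau_i\\ |\xi_i|&u^{1/4}+|\xi_i|\tau_i\end{bmatrix}\right)\begin{bmatrix}|c_i|\\ \widehat\omega_i\end{bmatrix}.$$

Call step $i$ *high* if $|\xi_i|\ge u^{1/8}$, and *low* if $\tau_i\ge u^{1/8}$. A step may be both. In a run without high steps, these matrices are unit upper triangular up to $O^*(u^{1/8})$. After one coordinate is scaled by a fixed power of $M$, each has norm at most $1+2/M$. Their product is therefore $O^*(1)$. The same holds for a run without low steps.

Divide the steps $1,\dots,k-1$ into consecutive segments, closing a segment as soon as it contains both a high and a low step. Each segment is a run as above followed by at most one more step. If $J$ segments are closed, it follows that $|P_k(\mu)|\le M^{C(J+1)}$.

It remains to bound $J$. In each odd-numbered closed segment take a low step, and from it an index $i$ with $\nu_i\le2u^{7/8}$. If $i<i'$ are two consecutive such indices, then $[i,i')$ contains a high step. The restriction $s\in\mathbb R^k$ of $\xi$ to $[i,i')$ satisfies

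$$\|s\|\ge u^{1/8},\qquad\|(T_k-\lambda)s\|\lesssim u+\sqrt{\nu_i}+\sqrt{\nu_{i'}}\lesssim u^{7/16}.$$

These vectors have disjoint supports. By the minimax principle, $T_k$ has at least $\lfloor(J-1)/2\rfloor$ eigenvalues within $u^{1/4}$ of $\lambda$. By Proposition 1(ii), at most two of them lie outside $[\lambda-\delta,\lambda+\delta]$. Hence $J\le2N+6$. $\square$

*Proof of Theorem 1.* We work on the event of Lemma 4. By Proposition 1, only the lower bound remains to be proved.

For $k\le m$, form $\widehat P_k$ from $P_k$ by moving every zero in $[\lambda_j-\delta,\lambda_j+\delta]$ to $\lambda_j$, for each $j$, and keeping the leading coefficient. Since $|\lambda_j|\ge1/M$, we have $|\widehat P_k(0)|\ge|P_k(0)|/2$.

Let $|x-\lambda_j|\le\delta'\le\delta$. We compare $\widehat P_k(x)$ with $P_k(\lambda_j+\mathrm i\delta)$ factor by factor.

- Each of the $N$ zeros moved to $\lambda_j$ contributes a ratio of at most $\delta'/\delta$.
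- At most two other zeros lie within $1/(2M)$ of $\lambda_j$, and each contributes at most $2$.
- Every remaining zero contributes $1+O^*(u)$.

By Lemma 5,

$$|\widehat P_k(x)|\le8(\delta'/\delta)^NM^{C(N+1)} .$$

Choose $\delta'=M^{-C}\delta$ with the same constant $C$. Then $|\widehat P_k|\lesssim1$ on $\Lambda_{\delta'}$, and therefore $|P_k(0)|\,E_m(\Lambda_{\delta'})\lesssim1$. Now (2.4) gives $\rho_m\gtrsim E_m(\Lambda_{\delta'})$. $\square$

Compared with (3.1), the effect of the errors is to replace $\Lambda$ by $\Lambda_u$, up to $O(\log M)$ digits in the radius and in the residual. Lemma 4 shows why the removal of an eigenvalue in [15] is no longer permanent: with high probability, no eigencomponent falls much below $\sqrt u$ in two consecutive Lanczos vectors.

## 5 The limiting convergence curve

Put $L=\log(1/u)$ and consider a sequence of problems with $u\to0$. We assume that the spectra lie in a fixed compact set $\Sigma\subset[-1,1]\setminus\{0\}$ and that, for fixed $a,a'>0$,

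$$\frac1L\sum_j\delta_{\lambda_j}\to\sigma\ne0\ \text{ weakly},\qquad|\lambda_i-\lambda_j|\ge a'\Big(\frac{|i-j|}L\Big)^a,\qquad\min_j|z_j^Tb|\ge e^{-o(L)}. \tag{5.1}$$

Here $\delta_\lambda$ is a unit point mass. Theorem 1 applies with a suitable $M=e^{o(L)}$ such that $M/L\to\infty$. For the potential theory used below, see [14].

Let $\Phi$ be the piecewise linear function with $\Phi(\ell)=\ell(\ell-1)$ at the integers $\ell\ge0$. For $t>0$, let $\varphi_t$ minimize

$$\iint\log\frac1{|x-y|}\,\varphi(x)\varphi(y)\,d\sigma(x)\,d\sigma(y)+\int\Phi(\varphi)\,d\sigma \tag{5.2}$$

over all $\varphi\ge0$ in $L^2(\sigma)$ with $\int\varphi\,d\sigma=t$. One may think of $\varphi$ as the number of polynomial zeros spent on each eigenvalue. In exact arithmetic the penalty is replaced by the constraint $\varphi\le1$.

By (5.1), $\sigma(I)\le(|I|/a')^{1/a}$ for every interval $I$. Hence the logarithmic kernel is compact on $L^2(\sigma)$, and densities in $L^2(\sigma)$ have continuous potentials. On the constraint set, (5.2) is coercive, weakly lower semicontinuous and strictly convex. So $\varphi_t$ exists and is unique.

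The right and left derivatives of $\Phi$ are $2\lfloor\varphi\rfloor$ and $2\lceil\varphi\rceil-2$. The optimality conditions therefore say that, for some constant $F_t$, the continuous function

$$G_t(x)=F_t+\int\log|x-y|\,\varphi_t(y)\,d\sigma(y)$$

satisfies

$$G_t\ge0,\qquad\lceil G_t\rceil\le\varphi_t\le\lfloor G_t\rfloor+1\quad\sigma\text{-a.e.} \tag{5.3}$$

Nonnegativity is obtained first on the support of $\varphi_t\sigma$, and then everywhere by the maximum principle. If $F_t$ is not unique, we fix any choice.

**Theorem 2.** *Assume (5.1) and Gaussian errors. The function $t\mapsto G_t(0)$ is nondecreasing. At each of its points of continuity, with $m=\lfloor tL\rfloor$,*

$$-\frac1L\log\rho_m\to G_t(0),\qquad-\frac1L\log(\|r_m\|+u)\to\min\{G_t(0),1\}$$

*in probability.*

*Proof.* By Theorem 1 it suffices to study $E_m(\Lambda_r)$ for radii $r=u^{1+o(1)}$. We adapt the constructions of [1], [13]. Choose $\varepsilon\in(0,1)$ so that the sets where $G_t\pm\varepsilon$ is an integer are $\sigma$-null. This excludes only countably many values of $\varepsilon$.

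For an upper bound, place $\ell_j=\lceil G_t(\lambda_j)-\varepsilon\rceil$ zeros at $\lambda_j$. Their counting measure, divided by $L$, tends to $\lceil G_t-\varepsilon\rceil\sigma\le\varphi_t\sigma$. Add zeros in $\Sigma$ so that the limit becomes $\varphi_t\sigma$. The resulting monic polynomial $q$ has degree $tL+o(L)$, and $L^{-1}\log|q(0)|\to G_t(0)-F_t$.

The $\ell_j$ are bounded. The principle of descent and the continuity of $G_t$ thus give, uniformly in $j$ and in $|x-\lambda_j|\le r$,

$$L^{-1}\log|q(x)|\le G_t(\lambda_j)-F_t-\ell_j+o(1)\le-F_t+\varepsilon+o(1).$$

For a lower bound, (5.3) allows us to choose integers $0\le\ell_j\le\lfloor G_t(\lambda_j)+\varepsilon\rfloor+1$ with $L^{-1}\sum_j\ell_j\delta_{\lambda_j}\to\varphi_t\sigma$. Spread $\ell_j$ nodes evenly over $[\lambda_j-r,\lambda_j+r]$. Let $\mathcal L$ be the Lagrange basis polynomial of a node in this interval. The separation in (5.1) makes the logarithmic sums over the other intervals converge uniformly, so

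$$L^{-1}\log|\mathcal L(0)|=G_t(0)-G_t(\lambda_j)+\ell_j-1+o(1)\le G_t(0)+\varepsilon+o(1).$$

By interpolation, a polynomial with value $1$ at the origin and degree less than the number of nodes has modulus at least $e^{-L(G_t(0)+\varepsilon+o(1))}$ at some node.

Letting $\varepsilon\to0$, we obtain for all $0<t''<t<t'$

$$\limsup L^{-1}\log E_{\lfloor t'L\rfloor}(\Lambda_r)\le-G_t(0)\le\liminf L^{-1}\log E_{\lfloor t''L\rfloor}(\Lambda_r).$$

These inequalities imply both the monotonicity and the convergence at points of continuity. $\square$

We now compare with exact arithmetic. For $t<\|\sigma\|$, let $\varphi_t^0$ minimize the first term of (5.2) under the additional constraint $\varphi\le1$. Let $S(t)$ be the support of $(1-\varphi_t^0)\sigma$. It is known that the corresponding function $G_t^0$ is nonnegative, vanishes on $S(t)$, and satisfies

$$G_t^0(x)=\int_0^tg_{S(\tau)}(x)\,d\tau, \tag{5.4}$$

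where $g_K$ is the Green function of the complement of $K$ with pole at infinity; see [13], [3], [2] and [1, proof of Theorem 2.1]. By (3.1) and the same two constructions with $\ell_j\le1$, the exact residuals satisfy $-L^{-1}\log\|r_{\lfloor tL\rfloor}\|\to G_t^0(0)$, as in [1]. The sets $S(\tau)$ shrink as $\tau$ grows, and this is the superlinear effect.

**Corollary 1.** *Assume (5.1) and let $t<\|\sigma\|$. Then $G_t(0)\le G_t^0(0)$. Equality holds if and only if $G_t^0\le1$ on the support of $\sigma$.*

*Proof.* The difference $G_t-G_t^0$ is continuous on the Riemann sphere, and its Laplacian is $2\pi(\varphi_t-\varphi_t^0)\sigma$. Where it is positive, (5.3) gives $\varphi_t\ge1\ge\varphi_t^0$, so it is subharmonic there. A positive maximum would make it constant. Then $\varphi_t\ge1$ almost everywhere, which contradicts $t<\|\sigma\|$. Thus $G_t\le G_t^0$.

The difference is harmonic on the connected complement of the support of $\sigma$. Equality at the origin therefore forces $G_t=G_t^0$ and $\varphi_t=\varphi_t^0\le1$. By (5.3), $G_t^0\le1$ on the support.

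Conversely, if this bound holds, then $(\varphi_t^0,G_t^0)$ satisfies (5.3). By convexity, $\varphi_t=\varphi_t^0$. The constants agree as well, since $G_t$ and $G_t^0$ both vanish almost everywhere on $\{\varphi_t<1\}$. $\square$

*Example 1 (eigenvalues closest to the origin).* Assume (5.1). Suppose that $\sigma$ is supported in $(0,d]$ with $S(\tau)=[c(\tau),d]$ for all $\tau$, or in $[-d,d]$ with

$$S(\tau)=[-d,-c(\tau)]\cup[c(\tau),d].$$

In both cases the eigenvalues are found from the origin outward. The first case occurs, for instance, for a density proportional to $(d-x)^{-1/2}$ on an interval ending at $d$; see [1, Lemma 3.1]. Replacing each eigenvalue by its two square roots gives an instance of the second.

In the first case $g_{S(\tau)}$ is nonincreasing on $[0,d]$. In the second, $g_{S(\tau)}(x)=\frac12g_{[c(\tau)^2,d^2]}(x^2)$. In either case (5.4) gives $G_t^0\le G_t^0(0)$ on the support of $\sigma$. By Corollary 1, the limiting curves with and without errors coincide for all $t<\|\sigma\|$ with $G_t^0(0)\le1$, that is, until the residual reaches the level $u$.

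*Example 2 (eigenvalues farthest from the origin).* We use a symmetric version of the dyadic spectra of [7] and apply Theorem 1 directly. Let $q=\lceil L\rceil$ and $4\le2^J\le u^{-c_0}$, with $c_0$ a small absolute constant. Take $A$ diagonal, with

$$\Lambda=\{\pm2^{-i}(1+j/q):\ 1\le i\le J,\ 1\le j\le q\},\qquad n=2qJ,\qquad b=n^{-1/2}\mathbf 1 .$$

The factors $1-x^2/\lambda^2$ that annihilate the eigenvalues with $i<J$ are bounded by one on the innermost group. In exact arithmetic each of these far eigenvalues therefore costs at most one step, and what remains has condition number at most $2$. MINRES terminates within $n$ steps.

For small $u$, Theorem 1 applies with $M=\lfloor u^{-2c_0}\rfloor$. Its lower bound involves $K=\Lambda_r$ with $u^2\le r\le u$. The Bernstein–Walsh inequality gives $E_m(K)\ge e^{-mg_K(0)}$, so we estimate $g_K(0)$.

Fix $s=2^{-i}$ and take the uniform probability measure on the $q$ intervals of $K$ centered in $(s,2s]$. Let $\Gamma$ be its Green potential in the complex disc $|x|<4s$. Since $q\ge L$, we have $\Gamma\le C$ in this disc. Also $\Gamma\ge c$ for $|x|\le2s$. The function $g_K$ is subharmonic and vanishes on $K$, so the maximum principle gives

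$$g_K\le(1-\Gamma/C)\max_{|x|\le4s}g_K\quad\text{in the disc}.$$

The maximum of $g_K$ thus decreases by a fixed factor from each dyadic disc to the next. It is bounded for $|x|\le2$, because the measure for $i=1$ has bounded energy. Hence $g_K(0)\le C2^{-cJ}$, where we may take $c\le1$.

It follows that, with probability tending to one under Gaussian errors,

$$\|r_m\|\ge\sqrt u\qquad\text{for all }m\le2^{cJ}.$$

For the largest permitted $J$, the dimension $n$ is of order $L^2$. A system that exact MINRES solves in $n$ steps then requires more than $e^{c\sqrt n}$ steps to obtain half of the working digits.
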